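\documentclass{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}_\varepsilon}

\begin{document}

\title{Rank-Discounted Mechanisms: Pay-Your-Bid Surplus Extraction
at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A seller must allocate a single item and charge the winner his own bid. She
knows neither the distribution of the values, which lie in $[1,\alpha]$, nor
what the buyers know about them. Even if all buyers have the same value, a
first-price auction can lose a constant fraction of that value, however many
buyers there are. We give a prior-free lottery, in closed form, that collects a
$1-\eps$ fraction of a common value from $O(\eps^{-2}\log\alpha)$ buyers, under
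every information structure and in every equilibrium. For $\eps<1/8$ this number
of buyers is optimal up to a constant factor among all mechanisms with voluntary
participation, whatever their payment rule. The guarantee extends to unequal
values when enough buyers are close to the highest value, and to no-regret
learners with bounded bids.

The lottery sometimes favors a lower bid over a higher one, and we prove that
this is necessary. Winners-pay mechanisms that always allocate and respect the
order of the bids need $\alpha^{\Omega(1)}$ buyers to guarantee a constant
fraction of a common value, and $\exp(\Omega(\eps^{-1/3}))$ buyers to guarantee
a $1-\eps$ fraction. All-pay mechanisms need $\alpha^{\Omega(1)}$ and
$\exp(\Omega(1/\eps))$ buyers, whatever their allocation rule.
\end{abstract}

\section{Introduction}

Suppose that an ad slot is worth the same amount to each of $n$ advertisers,
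either $1$ or $100$ with equal probability. One advertiser recognizes the user
and knows which. The others do not. In the equilibrium of the first-price
auction the seller earns $25.75$ out of an expected value of $50.5$, and
additional uninformed advertisers do not help~\cite{EMW}. Each of them knows
that his bid wins more often when the slot is poor. He would like to buy at the
going price, whatever it turns out to be. But if winners pay their own bids, he
has to name the price in advance. Can a different allocation rule remove this
handicap, for a seller who does not know who is informed, or about what?

The question comes from the program of Mirrokni, Muthukrishnan and
Nadav~\cite{MMN}. They fix a simple payment rule, either {\em all-pay} or
{\em winners-pay}, and design only the allocation. The mechanism should use no
prior, should always allocate the item, and is measured against the highest
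value of any buyer. Their {\em quasi-proportional} mechanisms select buyer $i$
with probability proportional to a weight $w(b_i)$ of his bid, and their
analysis assumes that every buyer knows every value. We keep the format and the
benchmark, and let the buyers' information be arbitrary.

\paragraph{Prior-free Auctions and Unknown Information.}
Earlier work on this program concentrates on a single buyer whose value $v_1$
far exceeds the second value $v_2$. Nguyen and Vojnovi\'c~\cite{NV} prove a
revenue bound of $o(v_1/\log(v_1/v_2))$ for the classes of auctions they
consider, and Wen, Bax and Li~\cite{WBL} study steeper weights. Our concern is
the opposite case, in which there are many strong buyers and information keeps
them from competing.

For common values, Bergemann, Brooks and Morris~\cite{BBM} determine the worst
revenue of the first-price auction over all information structures. It stays
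bounded away from the expected value as $n\to\infty$. Zhang~\cite{Z} gives the
corresponding result for coarse equilibria. Du~\cite{Du} shows that the loss can
be made to vanish. His exponential price auction is all-pay, and loses
$O(1/\log n)$. Brooks and Du~\cite{BD} find the optimal mechanisms, whose loss
is of order $1/\sqrt n$. There, and in the market order mechanisms of Brooks, Du
and Zhang~\cite{BDZ}, buyers ask for quantities and the price is computed from
the total demand. These mechanisms solve the uninformed advertiser's problem
directly, by letting other people set his price. This leaves two questions.

\medskip
{\noindent\bf 1.} Can the optimal rate be reached when each buyer submits one
number and the winner pays that number?

\medskip
{\noindent\bf 2.} Can it be reached by the familiar formats, such as
quasi-proportional mechanisms, lotteries among the top bids, or all-pay
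contests?

\medskip
{\noindent\bf Our Contribution.}
The answers are yes and no, respectively. Throughout, values lie in $[1,\alpha]$
and $\opt$ is the expected highest value.

\smallskip
{\noindent\bf 1.} We introduce the {\em rank-discounted} mechanism $\mech$. Let
$r_i$ be the number of bids ranked above $b_i$. Buyer $i$ wins with probability
proportional to
\[
e^{-\eps r_i}\,b_i^{-1/\eps},
\]
and pays $b_i$ if he wins. This is a quasi-proportional rule with a
{\em decreasing} weight, together with a discount for each rival ahead. It
depends on neither $\alpha$ nor the prior, and the minimum bid is the lowest
possible value. We show that when there are enough buyers, a random bid acts as
a market order: it buys an almost fixed share of the item at almost the going
price (Lemma~\ref{l:market}).

\smallskip
{\noindent\bf 2.} We bound the number of buyers that each format needs.

{\bf 2.1.} With a common value and $n\ge2\lceil\eps^{-2}\ln\alpha\rceil$, every
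equilibrium of $\mech$ earns at least $(1-14\eps)\opt$, under every information
structure. For unequal values, it suffices that this many buyers have average
expected value $(1-\delta)\opt$, at a further cost of $2\delta\,\opt$
(Theorem~\ref{t:main}). If values combine an arbitrary common component with
i.i.d.\ private components in a monotone and Lipschitz way, a suitable $\eps$
brings revenue and efficiency within $O(n^{-1/3})$ of $\opt$
(Theorem~\ref{t:unequal}).

{\bf 2.2.} For common values, no mechanism improves this number of buyers by
more than a constant factor (Theorem~\ref{t:all}). All-pay mechanisms do far
worse. So do {\em ordered} mechanisms, the winners-pay mechanisms that always
allocate and never favor a lower bid (Theorems~\ref{t:wide}
and~\ref{t:narrow}). In particular, the rate $1/\log n$ of~\cite{Du} is the best
that an all-pay mechanism can guarantee for all priors. The table shows the
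number of buyers needed to guarantee a given fraction of a common value.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Format & $90\%$, as $\alpha\to\infty$ & $1-\eps$, for fixed $\alpha$\\
\hline
All-pay & $\alpha^{\Omega(1)}$ & $\exp(\Omega(1/\eps))$\\
Ordered winners-pay & $\alpha^{\Theta(1)}$ & $\exp(\Omega(\eps^{-1/3}))$\\
Winners-pay & $\Theta(\log\alpha)$ & $\Theta(\eps^{-2})$\\
Unrestricted & $\Theta(\log\alpha)$ & $\Theta(\eps^{-2})$\\
\hline
\end{tabular}
\end{center}

Several ingredients come from earlier work. Summing the gains from one deviation
per buyer is the method of smooth mechanisms~\cite{ST} and
of~\cite{Du,BD}, and market orders as the source of a robust guarantee are
from~\cite{BDZ}. The auxiliary price distribution in our analysis is an
exponential mechanism in the sense of McSherry and Talwar~\cite{MT}, and we use
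its stability under a change of one bid. Theorem~\ref{t:all} is a discrete
version of the worst-case construction of~\cite{BD}, with the dependence on
$\alpha$ made explicit. That biasing the allocation away from the most
optimistic buyer can raise revenue is known for a particular information
structure~\cite{BBM20}. To our knowledge, the mechanism, the attainment of the
optimal rate in the winners-pay format, and the separations are new.

\section{Preliminaries}\label{s:prelim}

There are $n\ge2$ risk-neutral buyers and one item. An {\em environment} is a
joint distribution of values $(v_1,\dots,v_n)\in[1,\alpha]^n$ and signals
$(s_1,\dots,s_n)$, where $\alpha\ge3$. Buyer $i$ observes only $s_i$, which need
not reveal $v_i$. The value is {\em common} if $v_1=\dots=v_n$. We write
$\opt=\E\max_i v_i$.

A mechanism maps a bid vector $b$ to winning probabilities $q_i(b)$, with sum at
most $1$, and to expected payments $p_i(b)$, which are bounded below. The
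utility of buyer $i$ is $u_i=v_iq_i-p_i$. Participation is voluntary: each buyer
has a {\em safe} bid that gives nonnegative utility whatever the values and the
other bids. We consider the following formats.

\begin{enumerate}
\item {\bf All-pay Mechanisms.} The payment $p_i$ is a nonnegative function of
$b_i$ alone, and is zero for some bid. Bids may be arbitrary messages.
\item {\bf Winners-pay Mechanisms.} Bids are nonnegative numbers, each buyer may
make some bid of at most $1$, and $p_i=b_iq_i$. The mechanism is {\em ordered}
if $\sum_iq_i=1$ and $b_i\ge b_j$ implies $q_i\ge q_j$. Examples are the
first-price auction, a uniform lottery among the $k$ highest bids (both with
random tie-breaking), and any quasi-proportional rule with a positive
nondecreasing weight.
\end{enumerate}

An {\em equilibrium} is a Bayes--Nash equilibrium, possibly mixed. One exists
when there are countably many signals, the bid sets are compact, and $q$ and $p$
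are continuous. This follows from Glicksberg's fixed point theorem~\cite{G},
applied to the product over buyer--signal pairs of the sets of mixed bids. More
generally, a {\em $\zeta$-coarse equilibrium} is a joint distribution of values,
signals and bids, consistent with the environment, in which no buyer can gain
more than $\zeta$ in expectation by switching to a bidding rule that depends
only on his signal. Every equilibrium is $0$-coarse.

The {\em revenue} is $\rev=\E\sum_ip_i$, the {\em efficiency} is
$W=\E\sum_iv_iq_i\le\opt$, and the total utility of the buyers is $U=W-\rev$. In
equilibrium $U\ge0$, so every lower bound on revenue also bounds efficiency. A
mechanism {\em guarantees} a fraction $c$ of a common value if, in every
common-value environment with countably many signals, it has an equilibrium and
all its equilibria satisfy $\rev\ge c\cdot\opt$.

\section{Quasi-proportional mechanisms with unknown information: A warm-up}

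We first see what the winners-pay mechanism of~\cite{MMN} achieves for a common
value $v$. Let bids lie in $[1,\alpha]$, and let
$q_i=b_i^\kappa/\sum_jb_j^\kappa$ with $\kappa=\ln n/(2\ln\alpha)$. All weights
lie in $[1,\sqrt n]$, so $q_i\le n^{-1/2}$. Also
$\partial q_i/\partial b_i=\kappa q_i(1-q_i)/b_i$. In equilibrium a buyer with
$b_i<\alpha$ cannot gain by a small increase, so
\[
\E\big[\kappa q_i(1-q_i)(v-b_i)-b_iq_i \,\big|\, s_i,b_i\big]\le0 .
\]
The same holds at $b_i=\alpha$, because $v\le\alpha$. Taking expectations gives
$\kappa(1-n^{-1/2})\E[vq_i]\le(1+\kappa)\E[b_iq_i]$. Summing over $i$ proves the
following.

\begin{theorem}\label{t:warm}
In every common-value environment, every equilibrium of this mechanism satisfies
\[
\rev\ge\Big(1-\frac1{\sqrt n}\Big)\frac{\ln n}{\ln n+2\ln\alpha}\,\opt .
\]
\end{theorem}

So randomizing the allocation already extracts the whole value in the limit.
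However, this bound needs $\alpha^{\Theta(1/\eps)}$ buyers to reach $1-\eps$.
The weight must be steep to make buyers compete, and yet flat enough that no
single bid takes over the lottery.

\section{Equilibrium: Existence and a Market Order}

Fix $0<\eps\le1/14$ and put
\[
\lambda=e^{-\eps},\qquad\gamma=1/\eps,\qquad y_j=e^{j\eps^2}\quad(j=0,1,2,\dots).
\]

\begin{definition}
In the {\em rank-discounted mechanism} $\mech$, each buyer chooses a bid from
$\{y_0,y_1,\dots\}$. The buyers receive ranks $r_i\in\{0,\dots,n-1\}$ in
decreasing order of their bids, with ties ordered uniformly at random. Buyer $i$
wins with probability
\[
\frac{\lambda^{r_i}b_i^{-\gamma}}{Z(b)},\qquad\text{where}\quad
Z(b)=\sum_{l=1}^n\lambda^{r_l}b_l^{-\gamma},
\]
and the winner pays his bid.
\end{definition}

Neither $Z(b)$ nor the expected price
$R(b)=\sum_i\lambda^{r_i}b_i^{1-\gamma}/Z(b)$ depends on the order of ties.
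Since $y_j^{-\gamma}=\lambda^j$, raising a bid by one step multiplies its weight
by $\lambda$, and overtaking one rival divides it by $\lambda$. The lottery
therefore favors the upper edge of a crowd of bids, and an isolated bid far
above the crowd seldom wins.

For the analysis, let $J=\lceil\eps^{-2}\ln\alpha\rceil$, so that
$y_J\ge\alpha$. Bids are {\em capped} if none exceeds $y_J$.

\begin{lemma}\label{l:exist}
In every equilibrium of $\mech$, bids are almost surely at most $\alpha$, and
hence capped. An equilibrium exists if there are countably many signals.
\end{lemma}
\begin{proof}
Every bid wins with positive probability. A bid above $\alpha$ thus has negative
utility, while the bid $1$ is safe. Deleting these strictly dominated bids
leaves finite bid sets, so the existence result of Section~\ref{s:prelim}
applies.\qed
\end{proof}

The mechanism announces no price, but a price is implicit in it. Let $N_b(x)$ be
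the number of bids strictly above $x$, and set
\[
G(b)=\int_1^\infty\gamma x^{-\gamma-1}\lambda^{N_b(x)}\,dx .
\]
Let $X_b$ be a random variable on $[1,\infty)$ with density
$\gamma x^{-\gamma-1}\lambda^{N_b(x)}/G(b)$.

\begin{lemma}\label{l:price}
If $n\ge2J$ and $b$ is capped, then
\[
\lambda G(b)\le(1-\lambda)Z(b)\le G(b)\qquad\text{and}\qquad
(1-\eps)\,\E X_b\le R(b).
\]
\end{lemma}
\begin{proof}
For $t>0$ we have $b_i^{-t}=\int_{b_i}^\infty tx^{-t-1}dx$. The buyers with
$b_i\le x$ occupy the ranks $N_b(x),\dots,n-1$. Summing a geometric series under
the integral gives
\begin{equation}\label{e:identity}
(1-\lambda)\sum_i\lambda^{r_i}b_i^{-t}
=\int_1^\infty tx^{-t-1}\lambda^{N_b(x)}\,dx-\lambda^n .
\end{equation}
For $t=\gamma$ this reads $(1-\lambda)Z=G-\lambda^n$. Since $N_b(x)=0$ for
$x\ge y_J$, we have $G\ge y_J^{-\gamma}=\lambda^J$. Hence
$\lambda^n/G\le\lambda^J\le e^{-1/\eps}\le\eps/2\le1-\lambda$, which proves the
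first claim.

For $t=\gamma-1$, equation~\eqref{e:identity} reads
$(G-\lambda^n)R=(1-\eps)\,G\,\E X_b-\lambda^n$. As $R\ge1$, the second claim
follows.\qed
\end{proof}

The next lemma is the main step. It says that a bid drawn uniformly from
$y_1,\dots,y_J$ is almost as good as a $1/J$ share of the item bought at the
price $R(b)$. The share does not depend on $b$. The buyer therefore suffers no
adverse selection, however much the other bids reveal about his value.

\begin{lemma}\label{l:market}
If $n\ge2J$ and $b$ is capped, then for every buyer $i$ and every
$v_i\in[1,\alpha]$,
\begin{align}
\sum_{j=1}^Ju_i(y_j,b_{-i})&\ge\lambda^2v_i-\lambda^{-5}R(b).\label{e:market}
\end{align}
\end{lemma}
\begin{proof}
Let $I_j=[y_j,y_{j+1})$ and $\pi_j=\Pr[X_b\in I_j]$. Note that
$\int_{I_j}\gamma x^{-\gamma-1}dx=(1-\lambda)\lambda^j$. We first show that for
$1\le j\le J$,
\begin{equation}\label{e:sandwich}
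\lambda^2\pi_{j-1}\le q_i(y_j,b_{-i})\le\lambda^{-3}\pi_j .
\end{equation}
Let $b'=(y_j,b_{-i})$, fix an order of its ties, and let $r$ be the rank of $i$.
Every buyer ahead of $i$ bids at least $y_j$, so $N_b(x)\ge r$ on $I_{j-1}$.
Every other buyer who bids more than $y_j$ is ahead of $i$, so $N_b(x)\le r+1$
on $I_j$. Integrating over these two intervals,
\[
\lambda\,\pi_{j-1}G(b)\le(1-\lambda)\lambda^{r+j}\le\lambda^{-1}\pi_jG(b).
\]
The functions $N_b$ and $N_{b'}$ differ by at most $1$, so
$\lambda G(b)\le G(b')\le\lambda^{-1}G(b)$. Lemma~\ref{l:price} applied to $b'$
then gives
\[
\lambda^2G(b)\le(1-\lambda)Z(b')\le\lambda^{-1}G(b).
\]
Buyer $i$ wins with probability $\lambda^{r+j}/Z(b')$. Dividing the last two
displays and averaging over the order of ties proves~\eqref{e:sandwich}.

Now let $Y=e^{\eps^2}X_b$. If $X_b\in I_{j-1}\cup I_j$ then $y_j\le Y$, and if
$X_b\ge y_J$ then $v_i\le Y$. Apply the lower bound in~\eqref{e:sandwich} to the
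bids below $v_i$, and the upper bound to the rest:
\begin{align*}
\sum_{j=1}^Ju_i(y_j,b_{-i})
&\ge\lambda^2\sum_{j=1}^J\pi_{j-1}(v_i-y_j)^+
   -\lambda^{-3}\sum_{j=1}^J\pi_j(y_j-v_i)^+\\
&\ge\lambda^2\,\E(v_i-Y)^+-\lambda^{-3}\,\E(Y-v_i)^+\\
&=\lambda^2(v_i-\E Y)-(\lambda^{-3}-\lambda^2)\,\E(Y-v_i)^+\\
&\ge\lambda^2v_i-\lambda^{-3}\,\E Y .
\end{align*}
Finally, Lemma~\ref{l:price} gives
$\E Y\le e^{\eps^2}R(b)/(1-\eps)\le e^{\eps+2\eps^2}R(b)\le\lambda^{-2}R(b)$.\qed
\end{proof}

\section{Revenue of Rank-discounted Mechanisms}

We first prove the guarantee for $\mech$. We then compare it with arbitrary
mechanisms, and finally with all-pay and ordered ones.

\subsection{Revenue for many buyers.}

By Lemma~\ref{l:market}, the market orders of $2J$ buyers are together worth
about twice the gap between their value and the price. In equilibrium the buyers
must receive at least this much. If their values are close to the highest, the
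gap itself is all there is to share, so it must be small.

\begin{theorem}\label{t:main}
Let $0<\eps\le1/14$, $\delta\ge0$ and $J=\lceil\eps^{-2}\ln\alpha\rceil$.
Consider any environment in which some set $S$ of $2J$ buyers satisfies
$\frac1{2J}\sum_{i\in S}\E v_i\ge(1-\delta)\opt$. Then every equilibrium of
$\mech$ satisfies
\[
W\ge\rev\ge(1-14\eps-2\delta)\,\opt .
\]
In every $\zeta$-coarse equilibrium with capped bids, the revenue bound holds up
to an additive loss of $n\zeta$. For a common value and $n\ge2J$, one may take
$\delta=0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:exist} it suffices to treat a $\zeta$-coarse equilibrium with
capped bids. A buyer $i\in S$ can switch to any of the constant bids
$y_1,\dots,y_J$. Averaging over them and using~\eqref{e:market},
\[
\E u_i\ge\frac1J\big(\lambda^2\,\E v_i-\lambda^{-5}\rev\big)-\zeta .
\]
Every other buyer can bid $1$, so he has $\E u_i\ge-\zeta$. Summing, we get
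\begin{equation}\label{e:sum}
U\ge2\big(\lambda^2(1-\delta)\opt-\lambda^{-5}\rev\big)-\xi
\end{equation}
with $\xi=n\zeta$. Now use $U\le\opt-\rev$, $\lambda^2\ge1-2\eps$ and
$2\lambda^{-5}-1\le\lambda^{-10}$ to obtain
\[
\lambda^{-10}\rev\ge(1-4\eps-2\delta)\opt-\xi .
\]
If the right side is negative there is nothing to prove. Otherwise it lies in
$[0,\opt]$, and multiplying it by $\lambda^{10}\ge1-10\eps$ reduces it by at most
$10\eps\,\opt$. Hence $\rev\ge(1-14\eps-2\delta)\opt-\xi$.\qed
\end{proof}

The set of strong buyers need not be fixed in advance. In the next two settings
it is random.

\begin{theorem}\label{t:unequal}
Let $k=2J\le n$, and consider any equilibrium of $\mech$.
\begin{enumerate}
\item[(a)] Suppose that each buyer knows his own value, and that the average of
the $k$ highest values has expectation at least $(1-\delta)\opt$. Then
$\rev\ge(1-14\eps-2\delta)\opt$.
\item[(b)] Suppose that $v_i=g(\theta,t_i)$, where $\theta$ is any random
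variable, the $t_i$ are independent and uniform on $[0,1]$, and $g$ is
nondecreasing and $L$-Lipschitz in its second argument. Suppose that buyer $i$
knows $t_i$, and has arbitrary further information. Then
\[
\rev\ge(1-14\eps)\opt-\frac{4\alpha}{\sqrt k}-\frac{2Lk}n .
\]
For fixed $\alpha$ and $L$, the choice $\eps=n^{-1/3}$ gives
$W\ge\rev\ge\opt-O(n^{-1/3})$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases we establish~\eqref{e:sum} and finish as before.

(a) Let buyer $i$ draw $j$ uniformly from $\{1,\dots,J\}$, bid $y_j$ if
$y_j\le v_i$, and bid $1$ otherwise. This replaces each negative term on the left
of~\eqref{e:market} by a nonnegative one. Hence
$\E u_i\ge\frac1J\E(\lambda^2v_i-\lambda^{-5}R(b))^+$. Sum over all buyers, and
inside the expectation keep only those with the $k$ highest values. This
gives~\eqref{e:sum} with $\xi=0$.

(b) Let $S=\{i:t_i\ge1-k/n\}$ and $v^*=\max_iv_i$. Each $i\in S$ has
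$v_i\ge v^*-Lk/n$. Let buyer $i$ use the uniformly random bid if $i\in S$, and
bid $1$ otherwise. By~\eqref{e:market},
\[
J\cdot U\ge\E\big[|S|\,(\lambda^2v^*-\lambda^{-5}R(b))\big]-Lk^2/n .
\]
The size of $S$ is binomial with mean $k$, so $\E\big||S|-k\big|\le\sqrt k$.
Also $|\lambda^2v^*-\lambda^{-5}R(b)|\le2\alpha$. Replacing $|S|$ by $k$
therefore costs at most $2\alpha\sqrt k$. Dividing by $J=k/2$
gives~\eqref{e:sum} with $\delta=0$ and $\xi=4\alpha/\sqrt k+2Lk/n$.\qed
\end{proof}

\subsection{Revenue of arbitrary mechanisms.}

The environments in our negative results are fixed before the mechanism is
chosen from its class, and the bounds hold in every equilibrium. They therefore
apply even to a seller who knows the environment and can select the equilibrium.
A signal is {\em geometric with ratio $\rho$} if it takes each value
$s=0,1,\dots$ with probability $(1-\rho)\rho^s$.

\begin{theorem}\label{t:all}
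For all $n$ and $\alpha$ there is a common-value environment in which every
equilibrium of every mechanism satisfies
\[
\rev\le\Big(1-\min\Big\{\frac18,\ \frac1{48}\sqrt{\frac{\ln\alpha}n}\Big\}\Big)\opt .
\]
\end{theorem}
\begin{proof}
Let the signals be independent and geometric with ratio $1/2$, and let $\sigma$
be their sum. Put $\eta=\min\{\frac12,\frac1{12}\sqrt{(\ln\alpha)/n}\}$ and
$t=n-5\sqrt n$. The common value is
\[
v(\sigma)=\min\big\{\alpha,\max\{1,(1+\eta)^{\sigma-t}\}\big\}.
\]
Let $\Delta=v(\sigma+1)-v(\sigma)\ge0$. Let $F$ be the event that $\sigma\ge t$
and $(1+\eta)^{\sigma+1-t}\le\alpha$. On $F$ we have $\Delta=\eta v$.

Buyer $i$ can bid as if his signal were $s_i-1$ when $s_i\ge1$, and bid safely
otherwise. This earns at least $\frac12\E[v(\sigma+1)q_i-p_i]$, so
$\E u_i\ge\E[\Delta q_i]$. Therefore
\[
\rev=W-U\le\E\Big[(v-\Delta)\sum_iq_i\Big]\le\opt-\eta\,\E[v\mathbf 1_F].
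\]
Let $K=\E(1+\eta)^{\sigma-t}$. Jensen's inequality gives $K\ge1$, so
$\opt\le1+K\le2K$. Moreover $\E[v\mathbf 1_F]=K\Pr'[F]$, where under $\Pr'$ the
signals are independent and geometric with ratio $(1+\eta)/2$. Such a signal has
mean in $[1,1+4\eta]$ and variance at most $12$. By Chebyshev's inequality,
$0\le\sigma-t\le4\eta n+10\sqrt n$ with $\Pr'$-probability at least $1/2$. In
that case $F$ holds, because
\[
(\sigma+1-t)\ln(1+\eta)\le4\eta^2n+11\eta\sqrt n
\le\tfrac1{36}\ln\alpha+\tfrac{11}{12}\sqrt{\ln\alpha}\le\ln\alpha .
\]
Hence $\E[v\mathbf 1_F]\ge K/2\ge\opt/4$.\qed
\end{proof}

Together with Lemma~\ref{l:exist} and Theorem~\ref{t:main}, this answers the
first question.

\begin{corollary}
For $0<\eps<1/8$ and $\alpha\ge3$, the least number of buyers with which some
mechanism guarantees a $1-\eps$ fraction of a common value is
$\Theta(\eps^{-2}\log\alpha)$. The winners-pay mechanism
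$\mathcal M_{\eps/14}$ attains this bound.
\end{corollary}

\subsection{Revenue of all-pay and ordered mechanisms.}

To separate the formats we use correlated signals. In a {\em geometric
environment} there are finitely many states $\theta$, each with a probability
$P_\theta$ and a common value $v_\theta$. Each signal is a vector. Given
$\theta$, all coordinates of all signals are independent, and coordinate $c$ is
geometric with ratio $\rho_{\theta,c}$. Fix an equilibrium. Let $R_\theta$ be the
expected revenue in state $\theta$. For a set $B$ of bids let
$U_\theta(B)=\sum_i\E[u_i\mathbf 1_{b_i\in B}\mid\theta]$, and write $U_\theta$
when $B$ contains all bids. Note that $U_\theta\le v_\theta-R_\theta$.

\begin{lemma}\label{l:shift}
In every equilibrium of a geometric environment, for every $B$ and $c$,
\[
\sum_\theta P_\theta U_\theta(B)\ge0\qquad\text{and}\qquad
\sum_\theta P_\theta\rho_{\theta,c}\,U_\theta(B)\le U .
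\]
In particular, $\sum_\theta P_\theta(1-\rho_{\theta,c})(v_\theta-R_\theta)\ge0$.
\end{lemma}
\begin{proof}
The first inequality holds because a buyer can replace his bids in $B$ by a safe
bid. For the second, consider the following deviation. If coordinate $c$ of his
signal is positive, the buyer lowers it by one, draws the equilibrium bid for
the resulting signal, and submits it if it lies in $B$. In all other cases he
bids safely. Given $\theta$, the coordinate is positive with probability
$\rho_{\theta,c}$, and conditional on this the modified signal profile has the
original distribution. Summing the equilibrium conditions over the buyers gives
the inequality. For the last claim let $B$ contain all bids, and use
$U=\sum_\theta P_\theta U_\theta$.\qed
\end{proof}

We also use a simple fact about both formats: in equilibrium, a buyer almost
surely pays no more than the largest possible value. A bid that leads to a
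larger payment with positive probability has negative expected utility.

\begin{theorem}\label{t:wide}
There is an absolute constant $C$ with the following property. For all $n$ and
$\alpha$ there is a common-value environment in which every equilibrium of every
all-pay or ordered mechanism satisfies
\[
\rev\le C\,\frac{\ln(n+\ln\alpha)}{\ln\alpha}\,\opt .
\]
\end{theorem}
\begin{proof}
Put $m=n+\ln\alpha$ and $h=6\ln m/\ln\alpha$. Since $\rev\le\opt$, we may assume
$h\le1/2$, that is, $m\le\alpha^{1/12}$. Take a geometric environment with one
coordinate and two states. State $\mathrm{hi}$ has probability
$P=\alpha^{-1/2}\le1/2$, value $\alpha$ and ratio $1-h$. State $\mathrm{lo}$ has
value $1$ and ratio $1/2$. Then $\opt\ge\sqrt\alpha$. Lemma~\ref{l:shift} gives
$\frac12(1-P)(1-R_{\mathrm{lo}})+Ph\alpha\ge0$, so
\begin{equation}\label{e:low}
(1-P)R_{\mathrm{lo}}\le1+2h\sqrt\alpha\qquad\text{and}\qquad
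R_{\mathrm{lo}}\le4\sqrt\alpha .
\end{equation}

It remains to bound $R_{\mathrm{hi}}$. Call a signal $s$ {\em weak} if
$2^s\le\alpha^{1/4}$. Any other signal exceeds $\frac13\ln\alpha$, which in state
$\mathrm{hi}$ has probability at most $(1-h)^{(\ln\alpha)/3}\le m^{-2}$. Buyers
with such signals contribute at most $nm^{-2}\alpha\le\alpha/m$ to
$R_{\mathrm{hi}}$. For a weak signal, the likelihood ratio of $\mathrm{hi}$ to
$\mathrm{lo}$ is $h(1-h)^s2^{s+1}\le\alpha^{1/4}$.

In an all-pay mechanism, a buyer's expected payment given his signal does not
depend on the state. Weak signals thus contribute at most
$\alpha^{1/4}R_{\mathrm{lo}}\le4\alpha^{3/4}$.

In an ordered mechanism, each highest bidder wins with probability at least
$1/n$. Hence $\E[\max_ib_i\mid\mathrm{lo}]\le nR_{\mathrm{lo}}\le4n\sqrt\alpha$.
Suppose that a buyer with a weak signal bids $y\ge8n\sqrt\alpha$. In state
$\mathrm{lo}$ the other bids are independent of his signal, so by Markov's
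inequality his bid is highest with probability at least $1/2$. His expected loss
in that state is at least $(y-1)/(2n)$. His gain in state $\mathrm{hi}$ is at
most $\alpha$, and his posterior odds of that state are at most
$2\alpha^{-1/4}$. His utility is nonnegative, so $y\le1+4n\alpha^{3/4}$. Thus all
bids made with weak signals are at most $8n\alpha^{3/4}\le8\alpha^{5/6}$, and
only one buyer pays.

In both cases $R_{\mathrm{hi}}\le\alpha/m+8\alpha^{5/6}$. With~\eqref{e:low},
\[
\frac{\rev}{\opt}\le\alpha^{-1/2}+2h+\frac1m+8\alpha^{-1/6}
=O\Big(\frac{\ln m}{\ln\alpha}\Big),
\]
as claimed.\qed
\end{proof}

For $n\ge\ln\alpha$ this matches Theorem~\ref{t:warm} up to a constant factor.
In that range, the quasi-proportional mechanisms of~\cite{MMN} are therefore
optimal up to a constant factor among ordered mechanisms. A separation remains
when the range of values is fixed.

\begin{theorem}\label{t:narrow}
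There is an absolute constant $c>0$ such that for every $n\ge2$ there are
common-value environments with values in $[1,2]$ in which, respectively,
\begin{enumerate}
\item[(a)] every equilibrium of every all-pay mechanism has
$\rev\le\opt-c/\ln n$;
\item[(b)] every equilibrium of every ordered mechanism has
$\rev\le\opt-c/\ln^3n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:narrow}. In part (b), we make the distribution
of each bid nearly the same in all states. A small loss forces the winning bid
to track the value. An ordered rule can achieve this only if the number of bids
halves from one price level to the next, and $n$ buyers suffice for only
$O(\log n)$ levels.

\section{An Efficient Learning Process}

The proof of Theorem~\ref{t:main} uses only deviations to constant bids. The
buyers therefore need neither a prior nor an equilibrium computation. Suppose
that $\mech$ is run for $T$ rounds, with arbitrary value vectors
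$v^1,\dots,v^T\in[1,\alpha]^n$. Let $\rev$ and $\opt$ now denote averages per
round.

\begin{corollary}\label{c:learn}
Suppose that the average value of some $2J$ buyers over the $T$ rounds is at
least $(1-\delta)\opt$. Suppose also that all buyers bid in $\{y_0,\dots,y_J\}$
and have expected regret at most $\zeta T$ against each fixed bid in this set.
Then $\rev\ge(1-14\eps-2\delta)\opt-n\zeta$.
\end{corollary}
\begin{proof}
The values and bids in a uniformly random round form a $\zeta$-coarse
equilibrium with capped bids, in an environment with trivial signals. Apply
Theorem~\ref{t:main}.\qed
\end{proof}

The algorithm Exp3~\cite{ACFS} has expected regret $O(\sqrt{TK\ln K})$ against
each of $K$ actions with rewards in $[0,1]$, and observes only its own realized
rewards. Here $K=J+1$ and utilities lie in $[-2\alpha,\alpha]$. If all buyers use
it, the term $n\zeta$ is at most $\eps\,\opt$ once $T$ reaches
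$O((n\alpha/\eps)^2J\ln J)$.

\section{Concluding Remarks}

For a common value and a small target loss, requiring the winner to pay his own
bid costs only a constant factor in the number of buyers. Requiring in addition
that higher bids be favored costs far more, and so does making the losers pay.

The normalization $v_i\ge1$ can be traded for an additive loss. For a common
value in $[0,H]$, choose a unit $\tau>0$ and apply the rule to $1+b_i/\tau$. The
minimum bid is then zero. With $\alpha=\max\{3,1+H/\tau\}$ and $n\ge2J$,
Theorem~\ref{t:main} gives $\rev\ge(1-14\eps)\opt-14\eps\tau$.

Our guarantees need many strong buyers. They give nothing useful for the profile
$(\alpha,1,\dots,1)$ studied in~\cite{MMN}, and we do not claim that equilibria
are unique. We have not optimized the constants, and we leave open whether a
winners-pay rule can match the leading constant of the optimal mechanisms
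of~\cite{BD}. We also leave open the exact rate for ordered mechanisms with
fixed $\alpha$, which Theorems~\ref{t:warm} and~\ref{t:narrow} place between
$1/\log^3n$ and $1/\log n$.

\appendix
\section{Proof of Theorem~\ref{t:narrow}}\label{a:narrow}

Let $\beta=1/(10\ln(8n))<1/8$. Let $\mu$ and $\mu'$ be the geometric
distributions with ratios $1/2$ and $(1+\beta)/2$. The ratio
$\mu'(s)/\mu(s)=(1-\beta)(1+\beta)^s$ is always at least $7/8$, and is at most
$e^{1/5}<5/4$ for $s\le1/(5\beta)$. Since $(1+\beta)/2\le e^{-1/2}$, larger
signals have $\mu'$-probability at most $e^{-1/(10\beta)}=1/(8n)$. So for every
function $\phi$ with values in $[0,1]$,
\begin{equation}\label{e:close}
\frac78\,\E_\mu\phi\le\E_{\mu'}\phi\le\frac54\,\E_\mu\phi+\frac1{8n}.
\end{equation}

\paragraph{Part (a).}
Take two equally likely states, with values $1$ and $2$ and signal distributions
$\mu$ and $\mu'$ respectively. Write $D_1=1-R_1$ and $D_2=2-R_2$.
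Lemma~\ref{l:shift} gives $D_1\ge-(1-\beta)D_2$. A buyer's expected payment is a
function of his signal with values in $[0,2]$, so~\eqref{e:close} gives
$R_2\le\frac54R_1+\frac14$. Therefore
\[
D_2\ge\frac12+\frac54D_1\ge\frac12-\frac54(1-\beta)D_2 ,
\]
and $D_2\ge2/9$. It follows that
$\opt-\rev=(D_1+D_2)/2\ge\beta D_2/2\ge\beta/9$.

\paragraph{Part (b).}
Let $M=2\lceil\log_2(4n)\rceil$. Take $M$ equally likely states
$\theta=1,\dots,M$, with values $v_\theta=1+\theta/M$. Signals have $M$
coordinates. In state $\theta$, coordinate $\theta$ has distribution $\mu'$ and
the others have distribution $\mu$. The item is always allocated, so
$U=\opt-\rev$. Let $z$ be the winning bid and $v$ the value.

We first show that $z$ is close to $v$ when $U$ is small. Apply
Lemma~\ref{l:shift} to coordinate $\theta$ and $B=[0,v_\theta]$. Subtracting half
of its first sum from its second gives $\frac\beta{2M}U_\theta(B)\le U$. Here
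$U_\theta(B)=\E[(v-z)^+\mid\theta]$, so $\E(v-z)^+\le2MU/\beta$. Since
$\E(v-z)=U\ge0$, we get $\E|v-z|\le4MU/\beta$. Put $a_j=1+(j-\frac12)/M$ for
$1\le j\le M+1$, and let
\[
f_\theta=\Pr\big[z\notin[a_\theta,a_{\theta+1})\,\big|\,\theta\big].
\]
By Markov's inequality,
\begin{equation}\label{e:track}
\frac1M\sum_\theta f_\theta\le\frac{8M^2U}\beta .
\end{equation}

Call $\theta$ {\em good} if $f_\theta\le1/8$. We show that at most half of the
states are good. Let $C_j$ be the number of bids that are at least $a_j$. Let
$A_j$ be the expectation of $C_j$ when each buyer applies his equilibrium
strategy to a signal whose coordinates are independent with distribution $\mu$.
Then $n\ge A_1\ge\dots\ge A_{M+1}$, and~\eqref{e:close} gives
\[
\frac78A_j\le\E[C_j\mid\theta]\le\frac54A_j+\frac18
\qquad\text{for all $j$ and $\theta$.}
\]
Let $\theta$ be good. Then $\E[C_\theta\mid\theta]\ge7/8$, so $A_\theta\ge1/2$.
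Among the $C_\theta$ bids that are at least $a_\theta$, those below
$a_{\theta+1}$ have the smallest winning probabilities, because the mechanism is
ordered. Given the bids, their total winning probability is thus at most
$1-C_{\theta+1}/C_\theta$, where $0/0=0$. Let $C_\theta^{-i}$ be the count
$C_\theta$ without buyer $i$. The bids are independent given $\theta$, so by
Jensen's inequality
\begin{align*}
f_\theta\ge\E\Big[\frac{C_{\theta+1}}{C_\theta}\,\Big|\,\theta\Big]
&=\sum_i\Pr[b_i\ge a_{\theta+1}\mid\theta]\;
  \E\Big[\frac1{1+C_\theta^{-i}}\,\Big|\,\theta\Big]\\
&\ge\frac{\E[C_{\theta+1}\mid\theta]}{1+\E[C_\theta\mid\theta]}
\ge\frac{\frac78A_{\theta+1}}{\frac98+\frac54A_\theta}
\ge\frac{A_{\theta+1}}{4A_\theta}.
\end{align*}
Hence every good state has $A_\theta\ge1/2$ and $A_{\theta+1}\le A_\theta/2$.
Since $A_1\le n$, there are at most $\log_2(4n)\le M/2$ good states. The left
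side of~\eqref{e:track} is therefore at least $1/16$, and
\[
\opt-\rev=U\ge\frac\beta{128M^2}=\Omega\Big(\frac1{\ln^3n}\Big).
\]
This completes the proof.\qed

\end{document}
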